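\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newtheorem{note}{Note}[section]
\newtheorem{problem}{Problem}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em} \medskip }
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\Cov}{\mathbf{Cov}}
\newcommand{\Cum}{\mathbf{Cum}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\begin{center}
{\Large \bf Gr\"uss's inequality for joint cumulants: sharp asymptotic bounds,
pairwise dependence, and prescribed marginals}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}

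Gr\"uss's inequality bounds the covariance of two bounded random variables, and it
improves when something is known about their dependence or their marginals.
We study the same questions for the joint cumulant of $n$ variables as $n\to\infty$.
Fix $p\in(0,1/2]$. If the variables take values in $[0,1]$ and their absolute
pairwise covariances average at most $p(1-p)$, then the absolute value of their
joint cumulant is at most
\[
(2+o(1))\,(n-1)!\,\Big(\pi^2+\log^2\frac{1-p}{p}\Big)^{-n/2}.
\]
For every $p$, this is the exact order of the maximum, and the constant $2$ cannot be
lowered. Nothing is assumed about the dependence among three or more variables.
For a prescribed bounded non-degenerate marginal distribution, we characterize the
exponential growth rate of the largest joint cumulant over all copulas. The Fr\'echet
upper-bound copula attains this rate, along a subsequence, for two-point marginals.
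It falls short by an exponential factor whenever the support is an interval.

\bigskip
\noindent
{\bf Keywords and phrases}: Gr\"uss's inequality, joint cumulant, dependence
coefficient, copula, Fr\'echet bound, zeros of moment generating functions.

\section{Introduction}
\label{introduction}

The joint cumulant of a bounded random vector $X=(X_1,\dots,X_n)$ is
\begin{equation}
\Cum[X]=\frac{\partial^n\log Z}{\partial z_1\cdots\partial z_n}(0)
=\sum_{\Pi}(-1)^{|\Pi|-1}(|\Pi|-1)!\prod_{B\in\Pi}\E\Big[\prod_{j\in B}X_j\Big],
\label{cum}
\end{equation}
where $Z(z)=\E[\exp\sum_j z_jX_j]$ and $\Pi$ runs over the partitions of
$\{1,\dots,n\}$. When $n=2$, it is the covariance. If $X_j\in[a_j,A_j]$, then
Gr\"uss's \cite{Gruss} inequality says that
\begin{equation}
\big|\Cov[X_1,X_2]\big|\le \frac{(A_1-a_1)(A_2-a_2)}{4}.
\label{gruss}
\end{equation}
Zitikis \cite{Zitikis} sharpened this bound using information about the means.
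Egozcue et al. \cite[Problem 2.1]{Egozcue} asked for bounds that split into a
dependence coefficient and a factor determined by the marginals. They obtained such
bounds from quadrant dependence in expectation (QDE) and from regression, together
with optimal bounds for central moments. Here we take up their question for cumulants
of high order.

The difficulty is the heavy cancellation in sum (\ref{cum}). Zhang \cite{Zhang}
estimates it term by term through central moments, with coefficients of order
$(n-1)!/(1.146\ldots)^n$. Bruno et al. \cite{Bruno} conjectured that, for even $n$,
the largest absolute joint cumulant of $n$ indicators is that of $n$ copies of one
fair coin, which is asymptotically $2(n-1)!/\pi^n$. Sturmfels and Zwiernik
\cite{Sturmfels} found the maximum for $n=3$ and checked the case $n=4$ numerically.
The same example appears in the study of multipartite correlations by Tran et al.
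\cite{Tran}. For given marginals, Bernard et al. \cite{Bernard} obtained sharp bounds
for mixed moments, and hence for third cumulants, under conditions on those marginals.

We determine how large a cumulant of high order can be at each fixed positive level of
pairwise dependence, including the best asymptotic constant. We know of no earlier
sharp bound of this kind. At the highest level the dependence constraint is void, and
our bound agrees with the one conjectured in \cite{Bruno} up to a factor $1+o(1)$.
We make no claim about the exact maximum for a given $n$.

The paper is arranged as follows. Section \ref{problem} states the problem and the two
main theorems. In Section \ref{variance} we find the least variance of a complex random
variable $W$ with $\E[e^W]=0$ and a restricted range. In Section \ref{polydiscs} we turn
zero-free regions into cumulant bounds with no exponential loss. Section \ref{sharp}
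proves the covariance-based bound, and Section \ref{copulas} treats prescribed marginals.

\section{Formulation of the problem and main results}
\label{problem}

Let $n\ge2$ and $X_j\in[a_j,A_j]$ almost surely, with $a_j<A_j$. We measure dependence by
the average extent to which the pairs exhaust bound (\ref{gruss}):
\[
\D[X]=\frac{1}{n(n-1)}\sum_{j\ne k}
\frac{4\,|\Cov[X_j,X_k]|}{(A_j-a_j)(A_k-a_k)}\in[0,1].
\]

\begin{problem}
Determine the size, for large $n$, of
\begin{itemize}
\item
$M_n(\rho)$, the supremum of $|\Cum[X]|/\prod_j(A_j-a_j)$ over all $X$ with $\D[X]\le\rho$;
\item
$K_n(F)$, the supremum of $|\Cum[X]|$ over all $X$ whose coordinates have a given
cumulative distribution function (cdf) $F$.
\end{itemize}
\end{problem}

For $\rho\in(0,1]$, put
\[
r(\rho)=\bigg(\pi^2+\log^2\frac{1+\sqrt{1-\rho}}{1-\sqrt{1-\rho}}\bigg)^{1/2}.
\]

\begin{theorem}\label{th-main}
Fix $\rho_0\in(0,1]$. As $n\to\infty$, uniformly over $\rho\in[\rho_0,1]$ and over all
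$X$ with $\D[X]\le\rho$, we have
\begin{equation}
\big|\Cum[X]\big|\le(2+o(1))\,\frac{(n-1)!}{r(\rho)^n}\prod_{j=1}^n(A_j-a_j).
\label{main}
\end{equation}
Moreover, for every $\rho\in(0,1]$,
\begin{equation}
0<\liminf_{n\to\infty}\frac{M_n(\rho)\,r(\rho)^n}{(n-1)!}
\le\limsup_{n\to\infty}\frac{M_n(\rho)\,r(\rho)^n}{(n-1)!}=2.
\label{main-sharp}
\end{equation}
\end{theorem}

Thus the bound is asymptotically the Gr\"uss factor $2(n-1)!\,\pi^{-n}\prod_j(A_j-a_j)$
times the dependence factor $(\pi/r(\rho))^n$. Cumulants of indicators form the kernel
of the multivariate Hoeffding representation (Block and Fang \cite{Block}), and for them
we obtain a bound of Fr\'echet type.

\begin{corollary}
Fix $p\in(0,1/2]$. Uniformly over events $E_1,\dots,E_n$ whose probabilities average at
most $p$,
\[
\big|\Cum[\mathbf{1}_{E_1},\dots,\mathbf{1}_{E_n}]\big|
\le(2+o(1))\,(n-1)!\,\Big(\pi^2+\log^2\f{1-p}{p}\Big)^{-n/2}.
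\]
\end{corollary}

\begin{proof}
The coefficient $\D$ is at most four times the average variance, which is at most
$4p(1-p)$ by concavity.
\end{proof}

\begin{note}\rm
Suppose that in every pair one variable is negatively QDE on the other. Then all pairwise
covariances are non-positive (see \cite{Egozcue}). Since $\sum_jX_j/(A_j-a_j)$ has
non-negative variance, $\D[X]\le1/(n-1)$. As $r(\rho)\to\infty$ when $\rho\to0$,
Theorem \ref{th-main} bounds $|\Cum[X]|$ by $o(1)^n\,n!\prod_j(A_j-a_j)$.
No valid bound can vanish whenever $\D[X]$ does: for $n\ge3$, fair signs conditioned on
having product $1$ are uncorrelated, and their joint cumulant is $1$.
\end{note}

Next let $F$ be a non-degenerate cdf with bounded support. Define
\[
r_F=\inf\Big\{\sum_{j=1}^k|z_j|:\ \E\Big[\exp\sum_{j=1}^kz_jX_j\Big]=0\Big\},
\]
where the infimum is over all $k\ge1$, all $z\in\mathbf{C}^k$, and all vectors whose
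coordinates have cdf $F$. Let $r_F^*$ be the same infimum with $k=1$, that is, the least
modulus of a zero of the moment generating function of $F$. Then
$0<r_F\le r_F^*<\infty$, by boundedness and Hadamard's factorization theorem.
Under the Fr\'echet upper-bound copula all coordinates coincide, and the
Cauchy--Hadamard formula gives
\begin{equation}
\limsup_{n\to\infty}\big(|\Cum[X]|/n!\big)^{1/n}=1/r_F^*.
\label{comonotone}
\end{equation}
For $n=2$, this copula is extremal for every $F$. For large $n$, the situation is different.

\begin{theorem}\label{th-marginals}
For every non-degenerate $F$ with bounded support,
\begin{equation}
\lim_{n\to\infty}\big(K_n(F)/n!\big)^{1/n}=1/r_F .
\label{rate}
\end{equation}
If the support consists of two points, then $r_F=r_F^*$. If it is an interval, then
$r_F<r_F^*$.
\end{theorem}

\section{A sharp variance bound}
\label{variance}

For complex $W$, we write $\Var[W]=\E[|W-\E[W]|^2]$. The next theorem is the source of
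the function $r(\rho)$.

\begin{theorem}\label{th-var}
Let $W=U+\ii V$ satisfy $|U|\le x$, $|V|\le y$ and $\E[e^W]=0$, and let
$R\ge\sqrt{x^2+y^2}$. Then $y\ge\pi/2$ and
\begin{equation}
\Var[W]\ge\frac{R^2}{\cosh^2t},\qquad\text{where } t=\sqrt{R^2-\pi^2/4}.
\label{var}
\end{equation}
Equality is possible only if $x=t$ and $y=\pi/2$.
\end{theorem}

\begin{note}\rm
Equality holds for $W=(-t+\ii\pi/2)Y$, where $Y=\pm1$ and $\E[Y]=\tanh t$. When $U=0$,
the bound $\Var[V]\ge\pi^2/4$ is that of Mandelstam and Tamm \cite{MT}. Its standard
proof, which we use below, applies to the centered variable the inequality
\begin{equation}
b^2+\pi\cos b\ge\pi^2/4\qquad(b\in\mathbf{R}).
\label{mt}
\end{equation}
\end{note}

\begin{proof}[Proof of Theorem \ref{th-var}]
If $y<\pi/2$, then $\re e^W>0$, which is impossible. Write $c=\pi^2/4$ throughout the
proof. Since $a\coth a\le1+a^2/3$,
\begin{equation}
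a\mapsto\cosh^2a\big/(3+a^2)^3\quad\text{is non-decreasing on }[0,\infty).
\label{cosh}
\end{equation}
In particular, $(c+t^2)/\cosh^2t$ is strictly decreasing in $t$.

\medskip\noindent
{\it Step 1: reductions.}
Let $m=\E[W]$. The point $(0,\Var[W])$ lies in the convex hull of the compact set
$\{(e^w,|w-m|^2):|\re w|\le x,\ |\im w|\le y\}\subset\mathbf{C}\times\mathbf{R}$.
The lowest point of this hull with first coordinate $0$ is a boundary point, and so it is
a convex combination of at most three points of the set. Hence $W$ can be replaced by a
variable with at most three values and no larger variance. Adding a constant to $W$
preserves both the variance and the equation $\E[e^W]=0$. By the monotonicity just noted,
we may therefore assume that $W$ has at most three values, that the extreme values of
$U$ and $V$ are $\pm x$ and $\pm y$, and that $R^2=x^2+y^2$. For such $W$ we prove
(\ref{var}), with strict inequality when $y>\pi/2$. This also gives the last assertion of
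the theorem: in the case of equality, the real part of the reduced variable has a range
of length $2t$, which forces $x=t$ and $y=\pi/2$ originally.

Put
\[
\varepsilon=y-\frac\pi2,\qquad \Delta=y^2-c=t^2-x^2,\qquad
\lambda=\frac{4\pi}{3}\,\frac{\sin\varepsilon}{1+\sin\varepsilon},
\]
where $\lambda$ is needed only for $\Delta<2$, in which case $\varepsilon<2/\pi$.
Let $\kappa=\max\{1,c-\lambda\}$ if $\Delta<2$, and $\kappa=1$ otherwise. We claim that
it suffices to prove
\begin{equation}
\Var[W]\ge(x^2+\kappa)/\cosh^2x .
\label{var-kappa}
\end{equation}
Define $\kappa^*$ by $R^2/\cosh^2t=(x^2+\kappa^*)/\cosh^2x$. If $\Delta=0$, then
$\kappa^*=c=\kappa$. For $\Delta>0$, we show that $\kappa^*<\kappa$. With
$w=\Delta/(3+t^2)$, statement (\ref{cosh}) gives
\[
y^2-\kappa^*=R^2\Big(1-\frac{\cosh^2x}{\cosh^2t}\Big)
\ge\Delta\,\frac{c+t^2}{3+t^2}\,(3-3w+w^2).
\]
For fixed $\Delta$, the right-hand side increases with $t^2\ge\Delta$. Evaluating it at
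$t^2=\Delta$, we get $\kappa^*\le(c+\Delta)/(1+\Delta/3)^3$, which is below $1$ when
$\Delta\ge2$. When $0<\Delta<2$,
\[
c-\kappa^*\ge\frac{\Delta(c-1+c\Delta/3+c\Delta^2/27)}{(1+\Delta/3)^3}
>\frac43\,\frac{\Delta}{1+0.4\Delta}
\ge\frac43\,\frac{\pi\varepsilon}{1+\varepsilon}\ge\lambda .
\]
After clearing denominators, the second inequality follows from
$0.13+0.07\Delta-0.025\Delta^2-0.013\Delta^3>0$. The third says that
$(1+\varepsilon/\pi)(1+\varepsilon)\ge1+0.4(\pi\varepsilon+\varepsilon^2)$, which holds for
$\varepsilon\le3/4$. The claim follows.

\medskip\noindent
{\it Step 2: removing the real part.}
If $x=0$, then (\ref{var-kappa}) follows from (\ref{mt}). Let $x>0$, and put
\[
\tau=\tanh x,\qquad q=1-\tau^2,\qquad \omega=x^2/\sinh^2x .
\]
The right-hand side of (\ref{var-kappa}) is $\omega\tau^2+\kappa q$. We have
$\omega=(1-\tau^2)(\operatorname{artanh}\tau/\tau)^2$. The coefficients of the last factor,
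as a series in $\tau^2$, are the successive averages of $1,1/3,1/5,\dots$, and so they
decrease. Therefore
\begin{equation}
\omega\le1-\tau^2/3 .
\label{omega}
\end{equation}

Let $\nu$ be the probability measure with density $e^U/\E[e^U]$. Then
$\E_\nu[e^{\ii V}]=0$, and by (\ref{mt}) the variance $Q$ of $V$ under $\nu$ satisfies
$Q\ge c$. Let $\chi=\E[e^{\ii V}]$. Since $\chi=\E[(1-e^U/\cosh x)e^{\ii V}]$, we have
$|\chi|\le\tau$. Let $U'$ be an independent copy of $U$, and let $h=d\Prob/d\nu$.
The inequality $a^2\ge\omega\sinh^2a$ for $|a|\le x$ and the Cauchy--Schwarz inequality give
\[
\Var[U]\ge2\omega\,\E\Big[\sinh^2\frac{U-U'}2\Big]
=\omega\,\E_\nu[(h-1)^2]\ge\omega|\chi|^2 .
\]
It is thus enough to show that
\begin{equation}
\Phi:=\Var[V]+\omega|\chi|^2\ge\omega\tau^2+\kappa q .
\label{phi}
\end{equation}
We always have $\Var[V]\ge\Var[e^{\ii V}]=1-|\chi|^2$, which proves (\ref{phi}) when
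$\kappa=1$. If all differences of values of $V$ are multiples of $\pi$, then
$\Var[V]\ge c(1-|\chi|^2)$, and (\ref{phi}) holds again.

In the remaining case, $\kappa=c-\lambda>1$, and the values of $e^{\ii V}$ form a triangle
with the origin in its interior. Hence $V$ has three values $-y<b<y$, where
$0<\varepsilon<2/\pi$ and $|b|<\pi/2-\varepsilon$. Their $\nu$-probabilities are determined
by $\E_\nu[e^{\ii V}]=0$:
\begin{equation}
(\nu_1,\nu_2,\nu_3)=
\frac{\big(\cos(b-\varepsilon),\ \sin2\varepsilon,\ \cos(b+\varepsilon)\big)}
{2\cos\varepsilon\,(\cos b+\sin\varepsilon)} .
\label{nu}
\end{equation}

\medskip\noindent
{\it Step 3: extreme weights.}
The original probabilities are $p_j=\nu_jh_j/\sum_k\nu_kh_k$ for some
$h_j\in[1-\tau,1+\tau]$. If $\delta_{jk}$ is half the distance between the $j$th and $k$th
values, then
\begin{equation}
\Phi-\omega=4\sum_{j<k}p_jp_k(\delta_{jk}^2-\omega\sin^2\delta_{jk}).
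\label{pairs}
\end{equation}
We need $\Phi-\omega\ge(\kappa-\omega)q$. After multiplication by $(\sum_k\nu_kh_k)^2$,
the difference of the two sides is concave in each $h_j$ separately. So we only have to
check the vertices of the cube $[1-\tau,1+\tau]^3$. If all $h_j$ are equal, then
$\Phi=Q\ge c$. Otherwise, for some index $j$ and some $\sigma=\pm\tau$, we have
$h_j=1+\sigma$ and $h_k=h_l=1-\sigma$ for the other two indices. Put
\[
\delta=\delta_{kl},\qquad \gamma=\delta^2/\sin^2\delta,\qquad
s=1-2\nu_j=4\nu_k\nu_l\sin^2\delta\in(0,1),
\]
where the last equation follows from $\E_\nu[e^{\ii V}]=0$. Under $\nu$, the sum in
(\ref{pairs}) equals $Q-\omega$, and the pair $k,l$ contributes $s(\gamma-\omega)$ to it.
Hence (\ref{phi}) is equivalent to $\Psi\ge0$, where
\begin{align*}
\Psi&=Q-\omega-\frac{2\sigma s}{1+\sigma}(\gamma-\omega)-(\kappa-\omega)(1-\sigma s)^2\\
&=(Q-\kappa)+(\kappa-\gamma)\big(1-(1-\sigma s)^2\big)
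+(\gamma-\omega)\,\tau^2s\Big(\frac{2}{1+\sigma}-s\Big).
\end{align*}
In the last line, the first and third terms are non-negative. If $j\ne2$, then
$\delta<\pi/2$ and $\gamma\le c\le Q$, so that $\Psi\ge0$ for $\sigma=\tau$. If $j=2$, then
$\gamma>c$, so that $\Psi\ge0$ for $\sigma=-\tau$. Two cases are left.

\medskip\noindent
{\it Step 4: the case $j\ne2$, $\sigma=-\tau$.}
We may assume that $P=\kappa-\gamma>0$. Since $P<3/2$, bound (\ref{omega}) gives
$\gamma-\omega\ge2\tau^2P/9$. The third term of $\Psi$ is therefore at least
\[
sP\,\frac{2\tau^4(1+\tau)}{9(1-\tau)}\ge sP\Big(2\tau-\frac43\Big).
\]
Indeed, this is trivial for $\tau\le2/3$, and otherwise
$(2\tau-4/3)(1-\tau)\le1/18\le2\tau^4(1+\tau)/9$. Consequently,
$\Psi\ge\lambda-sP(4/3+s)$.

Let $T=\cot\delta$. From (\ref{nu}),
\[
s=\tan\varepsilon\,\tan(\delta-\varepsilon)\le\frac{\tan\varepsilon}{\tan\varepsilon+T}.
\]
Also, $c-\gamma\le\min\{c-\delta^2,c-1\}\le\pi\min\{T,1/2\}$. Hence
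\[
s(c-\gamma)\le\frac{\pi\tan\varepsilon}{1+2\tan\varepsilon}
\le\frac{\pi\sin\varepsilon}{1+\sin\varepsilon}=\frac{3\lambda}{4}.
\]
Thus $sP\le\lambda(3/4-s)$. Since $(3/4-s)(4/3+s)\le1$, we obtain $\Psi\ge0$.

\medskip\noindent
{\it Step 5: the case $j=2$, $\sigma=\tau$.}
Put $z=\tau s$ and $u=2\nu_2\tau/(1-z)$. The law of $V$ is the mixture, with weights
$1-u$ and $u$, of its law under $\nu$ and the point mass at $b$. With
$d=|b-\E_\nu[V]|$ and $H=u(c-d^2)$, it follows that
\[
\Phi=(1-u)(Q+ud^2)+\omega u^2\ge c-(c-\omega)u^2-(1-u)H .
\]
Since $\tau-u=(1-u)z$ and $1-\tau=(1-u)(1-z)$, bound (\ref{phi}) follows from
\begin{equation}
(c-\omega)(\tau+u)z+\lambda(1+\tau)(1-z)\ge H .
\label{last}
\end{equation}
We may assume that $H>0$. By (\ref{nu}), $\E_\nu[V]$ is a positive multiple of
$b\cos\varepsilon-y\sin b$, whose sign is opposite to that of $b$. So $d\ge|b|$, and
(\ref{mt}) gives $c-d^2\le\pi\cos b$. As
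$\nu_2\cos b\le\sin\varepsilon/(1+\sin\varepsilon)$, we have
\[
H\le\frac{3\lambda\tau}{2(1-z)},\qquad\text{and also}\qquad H\le cu .
\]
The left-hand side of (\ref{last}) is therefore at least
\[
\big(\alpha z+\beta(1-z)^2\big)H\ge\Big(\alpha-\frac{\alpha^2}{4\beta}\Big)H
\]
for any positive $\alpha\le2(1-\omega/c)$ and $\beta\le2(1+\tau)/(3\tau)$.
By (\ref{omega}), we can take
\[
(\alpha,\beta)=
\begin{cases}
(1.18,\ 2)&\text{when } \tau\le1/2,\\
(1.256,\ 1.55)&\text{when } 1/2<\tau\le3/4,\\
(4/3,\ 4/3)&\text{when } \tau>3/4.
\end{cases}
\]
In each case $\alpha-\alpha^2/(4\beta)\ge1$. This gives (\ref{last}) and the theorem.
\end{proof}

\section{From zero-free polydiscs to cumulants}
\label{polydiscs}

If $Z$ has no zeros when all $|z_j|\le R/n$, then Cauchy's estimate bounds the cumulant by
roughly $(n/R)^n$. We need to save a factor $e^n$. For arbitrary analytic functions this is
impossible, but for functions of boundedly many variables the corresponding loss is
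subexponential (cf.\ Dimant et al. \cite{Dimant}). We reduce to that situation by grouping
the random variables, in the spirit of the weak regularity lemma of Frieze and Kannan
\cite{Frieze}.

\begin{theorem}\label{th-polydisc}
For $0<R'<R$ there is $n_0$ with the following property. If $n\ge n_0$, if $X$ takes values
in $[-1,1]^n$, and if $Z(z)\ne0$ whenever $\max_j|z_j|\le R/n$, then
$|\Cum[X]|\le n!/R'^{\,n}$.
\end{theorem}

\begin{proof}
Choose $S\in(R',R)$, and then $M$ such that $Se^{-S/M}>R'$. On the given polydisc,
$\re\log Z\le R$. The Borel--Carath\'eodory inequality, applied on complex lines through the
origin, gives $|\log Z(z)|\le C:=2RS/(R-S)$ for $\max_j|z_j|\le S/n$. Choose $\delta>0$ with
$2\delta Me^{S+2M}\le e^{-C}/2$.

The positive operator $f\mapsto n^{-1}\sum_j\E[fX_j]X_j$ on $L^2$ has trace at most $1$.
Let $P$ be the orthogonal projection onto the span of its eigenvectors with eigenvalues
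above $\delta^2$. The rank of $P$ is at most $\delta^{-2}$. We can thus split the indices into
$k$ groups, with $k$ bounded in terms of $\delta$ only, so that $\|PX_j-PX_l\|_2\le\delta$
within each group. Let $n_g$ be the size of group $g$, let $Y_g$ be the average of its
variables, and let $g(j)$ be the group containing $j$. For $u\in\mathbf{C}^n$ with group
averages $\bar u_g$, put
\[
T_u=\sum_ju_j(X_j-Y_{g(j)})=\sum_j(u_j-\bar u_{g(j)})X_j .
\]
Suppose that $\max_j|u_j|\le M/n$. The first expression gives $|T_u|\le2M$ and
$\|PT_u\|_2\le\delta M$. The second gives
$\|T_u-PT_u\|_2^2\le\delta^2n\sum_j|u_j|^2\le\delta^2M^2$. Thus $\E[|T_u|]\le2\delta M$.

Consider $H(s,u)=\E[\exp(\sum_gs_gY_g+T_u)]$ for $|s_g|\le Sn_g/n$ and $|u_j|\le M/n$.
We have $H(s,0)=Z(z)$ with $z_j=s_{g(j)}/n_{g(j)}$, and
\[
|H(s,u)-H(s,0)|\le2\delta Me^{S+2M}\le|H(s,0)|/2 .
\]
Hence $\log H$ is analytic and bounded by $C+1$ on this polydisc. Substituting
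$s_g=\sum_{j\in g}z_j$ and $u=z$ in $H$ gives $Z(z)$, and so
\[
\Cum[X]=\prod_{j=1}^n\Big(\frac{\partial}{\partial s_{g(j)}}
+\frac{\partial}{\partial u_j}\Big)\log H(0,0).
\]
Expanding the product and applying Cauchy's estimate to each term, we obtain
\begin{align*}
|\Cum[X]|&\le(C+1)\prod_g\sum_{a=0}^{n_g}\binom{n_g}{a}\Big(\frac nM\Big)^a
(n_g-a)!\Big(\frac{n}{Sn_g}\Big)^{n_g-a}\\
&\le(C+1)e^{Sn/M}\Big(\frac nS\Big)^n\prod_g\frac{n_g!}{n_g^{n_g}}
\le(C+1)(e\sqrt n)^k\,\frac{n!}{(Se^{-S/M})^n}.
\end{align*}
The last step uses $(m/e)^m\le m!\le e\sqrt m\,(m/e)^m$. The theorem follows from the
choice of $M$.
\end{proof}

\section{The covariance-based bound}
\label{sharp}

Theorems \ref{th-var} and \ref{th-polydisc} already give the exponential rate in
(\ref{main}). They also show that a nearly extremal vector is close to $n$ copies of one
two-valued variable. To obtain the constant $2$, we expand around such a vector.

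\medskip
\begin{proof}[Proof of Theorem \ref{th-main}]
By rescaling, let $[a_j,A_j]=[-1,1]$. Put $R(\rho)=r(\rho)/2$, so that
\[
R(\rho)=\sqrt{t^2+\pi^2/4}\qquad\text{when }\rho=1/\cosh^2t .
\]
We must prove that $|\Cum[X]|\le(2+o(1))(n-1)!/R(\rho)^n$. Replace each $X_j$ by
$2\cdot\mathbf{1}\{X_j>U_j\}-1$, where the $U_j$ are uniform on $[-1,1]$ and independent of
each other and of $X$. This preserves all moments in (\ref{cum}), and hence both $\Cum[X]$
and $\D[X]$. So we assume that $X_j=\pm1$.

\medskip\noindent
{\it Step 1: the lower bounds.}
Let $Y=\pm1$ have mean $\tanh t$, where $t\ge0$. Its moment generating function is
$\cosh(t+z)/\cosh t$. By the product formula for $\cosh$, its $k$th cumulant is
\begin{equation}
\kappa_k(Y)=-(k-1)!\sum_{l\in\mathbf{Z}}\big(-t+\ii\pi(l+1/2)\big)^{-k}
=-(k-1)!\big(2\re\zeta^{-k}+O(R_1^{-k})\big)
\label{bernoulli}
\end{equation}
for $k\ge2$, where $\zeta=-t+\ii\pi/2$ and $R_1=|t+3\pi\ii/2|$. The error term is uniform
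for bounded $t$. The vector $(Y,\dots,Y)$ has $\D=1/\cosh^2t$. Since
$\limsup_n|\cos(n\arg\zeta)|=1$, the upper limit in (\ref{main-sharp}) is at least $2$.
Moreover, $\arg\zeta$ has a positive derivative in $t$. For every large $n$, we can therefore
achieve $|\cos(n\arg\zeta)|=1$ by increasing $t$ by $O(1/n)$. This does not increase $\D$,
and it changes $|\zeta|^n$ by a bounded factor. Hence the lower limit is positive.

\medskip\noindent
{\it Step 2: the form of a counterexample.}
Suppose that (\ref{main}) fails. Then there are $\epsilon>0$ and, along a sequence
$n\to\infty$, vectors $X$ with
\begin{equation}
\D[X]\le\rho_n\to\rho>0,\qquad |\Cum[X]|\ge(2+\epsilon)(n-1)!/R(\rho_n)^n .
\label{contrary}
\end{equation}
We pass to subsequences freely, and $C$ denotes constants independent of $n$. Write
$\rho=1/\cosh^2t$ and $R=R(\rho)$.

By Theorem \ref{th-polydisc}, there are zeros $z$ of $Z$ with $\max_j|z_j|\le(R+o(1))/n$.
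Changing the signs of some $X_j$, we arrange that $\im z_j\ge0$. We may suppose that
$\sum_j|\re z_j|\to x$ and $\sum_j\im z_j\to y$, that $\D[X]$ converges, and that
$\sum_jz_jX_j$ converges in law to some $W$. Then $|\re W|\le x$, $|\im W|\le y$, and
\[
x^2+y^2\le R^2,\qquad \E[e^W]=0,\qquad \Var[W]\le R^2\lim\D[X]\le R^2\rho .
\]
Theorem \ref{th-var} forces $\D[X]\to\rho$, $x=t$ and $y=\pi/2$. From $\re\E[e^W]=0$ we
then get $|\im W|=\pi/2$ almost surely. The planar vectors $n(|\re z_j|,\im z_j)$ have length
at most $R+o(1)$, while their average tends to $(t,\pi/2)$, which has length $R$. Their
mean square deviation from this point thus tends to $0$. Therefore
$\sum_j|\im z_j-\pi/(2n)|\to0$, and the average $\bar X$ of the coordinates satisfies
$\E[|\bar X|]\to1$.

Now choose the signs of the $X_j$ and a $\pm1$-valued function $Y$ of $X$ so as to minimize
$\sum_j\Prob[X_j\ne Y]$, with $\E[Y]\ge0$. The minimum is $o(n)$, and hence
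$\Var[Y]\to\rho$. Write $\E[Y]=\tanh t_n$, so that $t_n\to t$. Denote conditioning on
$Y=\pm1$ by a subscript $\pm$, and put
\[
I_j=\mathbf{1}\{X_j\ne Y\},\qquad N=\sum_jI_j,\qquad
\ell_j=\E_+[I_j]+\E_-[I_j],\qquad L=\sum_j\ell_j .
\]
Then $L=o(n)$. Minimality gives $N\le n/2$ almost surely. It also gives
$1/2\le\Prob[X_j=Y]\le2-\ell_j$, so that $\ell_j\le3/2$.

Since $\E[X_j|Y]$ has slope $1-\ell_j$ in $Y$, we have $\Var[\bar X]\ge(1-L/n)^2\Var[Y]$.
Together with $\Var[X_j]\le\Var[Y]+4\ell_j$, this yields
\[
\D[X]\ge\frac{n^2\Var[\bar X]-\sum_j\Var[X_j]}{n(n-1)}\ge\Var[Y]\,e^{-(2+o(1))L/n}.
\]
The derivative of $\log R(\rho)$ with respect to $\log\rho$ is continuous on $(0,1]$. It
equals $-\beta/2$, where $\beta=t\coth t/R^2$, with $t\coth t=1$ at $t=0$. From now on,
$\zeta$ and $R_1$ are as in (\ref{bernoulli}), with $t_n$ in place of $t$. Since
$R(\cdot)$ decreases and $R(\Var[Y])=|\zeta|$, we conclude that
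\begin{equation}
R(\rho_n)^n\le|\zeta|^n\,e^{(\beta+o(1))L}.
\label{gain}
\end{equation}
We shall show that the cumulant decreases in $L$ at a rate larger than $\beta$.

\medskip\noindent
{\it Step 3: conditioning on $Y$.}
For a non-empty set $B$ of indices, let $X_B$ and $I_B$ be the corresponding subvectors, and
let $\delta_B=(\Cum_+[X_B]-\Cum_-[X_B])/2$. Brillinger's \cite{Brillinger} formula expresses
$\Cum[X]$ as the sum, over all $\Pi$, of the joint cumulants of the variables
$\Cum[X_B|Y]$, $B\in\Pi$. These variables are affine in $Y$ with slopes $\delta_B$, and so
\begin{equation}
\Cum[X]=\E\big[\Cum[X|Y]\big]+\sum_{|\Pi|\ge2}\kappa_{|\Pi|}(Y)\prod_{B\in\Pi}\delta_B .
\label{total}
\end{equation}
Define
\[
G(w)=\sum_\Pi w^{n-|\Pi|}\prod_{B\in\Pi}\delta_B,\qquad
h_B=\frac{w^{|B|-1}}2\Big((-2)^{|B|}\Cum_+[I_B]-2^{|B|}\Cum_-[I_B]\Big).
\]
In $G(w)$, a singleton $\{j\}$ has weight $1+h_{\{j\}}=1-\ell_j$, and a larger block $B$ has
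weight $h_B$. Let $G^*$ be defined as $G$, but with $|\delta_B|$ in place of $\delta_B$.

Fix a constant $M\ge4R_1$, and let $|w|\le M/n$ and $a=4M/n$. Under either conditional law,
the moments $m_B=\E_\pm[\prod_{j\in B}I_j]$ satisfy
\[
\sum_{B\ne\emptyset}a^{|B|}m_B=\E_\pm[(1+a)^N-1]\le CL/n,\qquad
\sum_{B\ni j}a^{|B|-1}m_B=\E_\pm[I_j(1+a)^{N-1}]\le C\ell_j .
\]
Without its singleton term, the second sum is also at most $CL/n$. In (\ref{cum}), the factor
$(|\Pi|-1)!$ counts the orderings of the blocks not containing $j$. Hence
\begin{equation}
\sum_{B\ni j}a^{|B|-1}\big|\Cum_\pm[I_B]-m_B\big|
\le C\ell_j\sum_{k\ge1}(CL/n)^k\le C\ell_jL/n .
\label{rare}
\end{equation}
It follows that
\begin{equation}
b_j:=\sum_{B\ni j}2^{|B|}|h_B|\le C\ell_j,\qquad
\sum_{B\ni j,\ |B|\ge2}2^{|B|}|h_B|\le CL/n .
\label{activities}
\end{equation}
The same estimates give $G^*(M/n)\le e^{CL}$ and $|\Cum_\pm[X]|\le C(n/M)^{n-1}$.

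Let $\Gamma$ have the gamma density $s^{n-1}e^{-s}/(n-1)!$, so that
$\E[\Gamma^{k-n}]=(k-1)!/(n-1)!$. Insert (\ref{bernoulli}) in (\ref{total}). The one-block
terms are $O((n-1)!R_1^{-n})$, and therefore
\begin{equation}
\frac{|\Cum[X]|}{(n-1)!}\le2|\zeta|^{-n}\,\E\big[|G(\zeta/\Gamma)|\big]
+CR_1^{-n}\big(1+\E[G^*(R_1/\Gamma)]\big).
\label{gamma}
\end{equation}
Put $\eta=((L+1)/n)^{1/4}$, which tends to $0$. On the event $\{\Gamma\ge n/4\}$, we have
$G^*(R_1/\Gamma)\le e^{CL}$. Since $s^{n-1}G^*(R_1/s)$ is non-decreasing in $s$, the
complementary event contributes at most $e^{CL}(n/4)^{n-1}/(n-1)!$ to either expectation.
This is exponentially small in $n$. Moreover,
$\Prob[|\Gamma-n|>\eta n]\le2e^{-\eta^2n/4}$, where $\eta^2n/(L+1)\to\infty$. Finally,
$R_1/|\zeta|$ is bounded away from $1$. Hence (\ref{gamma}) gives
\begin{equation}
\frac{|\Cum[X]|\,|\zeta|^n}{(n-1)!}\le2\sup_{|s-n|\le\eta n}|G(\zeta/s)|+o(e^{-L}).
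\label{window}
\end{equation}

\medskip\noindent
{\it Step 4: estimating $G$.}
Let $w=\zeta/s$ with $|s-n|\le\eta n$. All estimates below are uniform in $s$. We use the
standard induction for polymer expansions (cf.\ Dobrushin \cite{Dobrushin}). Let
$J=\{j:\ell_j\le\eta\}$, so that $b:=\max_{j\in J}b_j\to0$. For $S\subseteq J$, let $G_S$ be
the sum of $\prod h_B$ over all families of disjoint non-empty subsets $B$ of $S$. For
$j\in S$,
\begin{equation}
\frac{G_S}{G_{S\setminus\{j\}}}
=1+\sum_{B:\,j\in B\subseteq S}h_B\,\frac{G_{S\setminus B}}{G_{S\setminus\{j\}}}.
\label{recursion}
\end{equation}
By induction on $|S|$, the left-hand side is well defined and lies within $b_j/2$ of $1$.
Indeed, each ratio on the right is then a product of $|B|-1$ factors within $b$ of $1$. Such
a product has modulus at most $2^{|B|-1}$, and it lies within $b\,2^{|B|-1}$ of $1$. This
completes the induction, and also shows that (\ref{recursion}) equals
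$\exp(\sum_{B:\,j\in B\subseteq S}h_B+O(bb_j))$. Adding the indices of $J$ one at a time, we get
\begin{equation}
|G_J|=\exp\Big(\re\sum_{\emptyset\ne B\subseteq J}h_B+o(1)L\Big),\qquad
|G_S|\le2^{|J\setminus S|}|G_J| .
\label{polymer}
\end{equation}

Let $N_J=\sum_{j\in J}I_j\le n/2$. By (\ref{rare}), replacing cumulants with moments in
$\sum h_B$ costs $o(1)L$. The binomial formula then gives
\[
\sum_{\emptyset\ne B\subseteq J}h_B
=-\E_+\Big[\sum_{0\le k<N_J}(1-2w)^k\Big]-\E_-\Big[\sum_{0\le k<N_J}(1+2w)^k\Big]+o(1)L .
\]
Since $nw\to-t+\ii\pi/2$, we have $\re(1\mp2w)^k\ge\varphi(k/n)-o(1)$ uniformly for
$k\le n/2$, where $\varphi(v)=e^{-2tv}\cos\pi v$. The function $\varphi$ decreases on
$[0,1/2]$, and thus
\[
\sum_{0\le k<N_J}\varphi(k/n)\ge2N_J\int_0^{1/2}\varphi(v)\,dv=\alpha_1N_J,\qquad
\alpha_1=\frac{t+\pi e^{-t}/2}{R^2}.
\]
Hence $|G_J|\le\exp(-\alpha_1\sum_{j\in J}\ell_j+o(1)L)$.

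There are at most $L/\eta$ indices outside $J$. For each of them, put
$y_j=\max\{1-\ell_j,1/2\}$. Since $\ell_j\le3/2$, we have
$|1-\ell_j|\le y_j\le e^{-0.46\ell_j}$. In the definition of $G$, fix the blocks that are not
contained in $J$. Summing over the other blocks gives some $G_S$, which we bound by
(\ref{polymer}). For every $j\notin J$ in a block of size at least two, use $1\le2y_j$.
By (\ref{activities}), the result is
\[
|G(w)|\le|G_J|\prod_{j\notin J}
\Big(y_j\exp\sum_{B\ni j,\ |B|\ge2}2^{|B|}|h_B|\Big)
\le|G_J|\exp\Big(-0.46\sum_{j\notin J}\ell_j+\frac{CL^2}{\eta n}\Big).
\]
As $L/(\eta n)\to0$, we obtain $|G(w)|\le e^{-(\alpha-o(1))L}$ with
$\alpha=\min\{\alpha_1,0.46\}$.

It remains to compare $\alpha$ with $\beta$. From $t\coth t\le t+e^{-t}$ we get
$\beta<\alpha_1$, and from $t\coth t\le1+t^2/3$ we get $\beta\le4/\pi^2<0.46$. Hence
$\beta<\alpha$, and bounds (\ref{gain}) and (\ref{window}) imply
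\[
\frac{|\Cum[X]|\,R(\rho_n)^n}{(n-1)!}\le2e^{-(\alpha-\beta-o(1))L}+o(1)\le2+o(1).
\]
This contradicts (\ref{contrary}) and establishes Theorem \ref{th-main}.
\end{proof}

\section{Marginal-based bounds and copulas}
\label{copulas}

Before proving Theorem \ref{th-marginals}, we show how the Fr\'echet upper-bound copula
can be beaten.

\begin{example}\rm
Let $F$ be uniform on $[0,1]$, so that $r_F^*=2\pi$. Choose one of the three thirds of
$[0,1]$ at random. If it is the middle one, let all $X_j$ equal a single uniform point of it.
Otherwise, let them be independent uniform points of the chosen third. The marginals are
uniform. By (\ref{cum}), for $n\ge2$ the joint cumulant is the $n$th cumulant of a variable
$V$ which, with probabilities $1/3$ each, equals $-1/3$, equals $1/3$, or is uniform on
$[-1/6,1/6]$. Its characteristic function
\[
\E[e^{\ii sV}]=\frac23\cos\frac s3+\frac2s\sin\frac s6
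\]
equals $-0.0013\ldots$ at $s=6.02$, and so it has a zero in $(0,6.02)$. For these copulas,
the left-hand side of (\ref{comonotone}) therefore exceeds $1/6.02$. By Theorem
\ref{th-marginals}, $K_n(F)>n!/6.02^n$ for all large $n$. We have not determined $r_F$
explicitly in this case.
\end{example}

\begin{proof}[Proof of Theorem \ref{th-marginals}]
We may assume that $F$ is supported in $[-1,1]$. For $R<r_F$, the zero-free hypothesis of
Theorem \ref{th-polydisc} holds under every copula. This gives the upper bound in (\ref{rate}).

For the lower bound, we first show that, with a constant $C$ depending only on $F$,
\begin{equation}
K_n(F)\le C(n+1)^2K_{n+1}(F)\qquad(n\ge2).
\label{regular}
\end{equation}
Let $\mu$ be a law on $\mathbf{R}^n$ with marginals $F$, and let $I$ be an indicator with mean
$s$. Draw $X$ from $\mu$ if $I=1$, and from the product of the marginals if $I=0$. Then
$P(s)=\Cum[X]$ is a polynomial of degree at most $n$, and $P(0)=0$. Differentiating under
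exponential tilting by $I$ gives $\Cum[X,I]=s(1-s)P'(s)$. Let $m$ and $v$ be the mean and
variance of $F$. Given $(X,I)$, draw $X_{n+1}$ from the law $(1+(I-s)(x-m)/2)\,dF(x)$.
Its marginal cdf is $F$, and its conditional mean is $m+v(I-s)/2$. Hence
\[
|s(1-s)P'(s)|\le2K_{n+1}(F)/v\qquad(0\le s\le1).
\]
Markov's inequality bounds the derivative of a polynomial of degree at most $d$ on $[0,1]$ by
$2d^2$ times its maximum modulus. We apply it to $s(1-s)P'(s)$, which vanishes at both
endpoints, and get $|P'|\le8(n+1)^2K_{n+1}(F)/v$. Integration bounds $|P(1)|$ and proves
(\ref{regular}).

Now suppose that $\E[e^W]=0$, where $W=\sum_{j\le k}z_jX_j$ and every $X_j$ has cdf $F$. Let
$w_1,\dots,w_d$ be the distinct zeros of $w\mapsto\E[e^{wW}]$ of least modulus $\varrho\le1$,
with multiplicities $m_l$. The $n$th Taylor coefficient of $\log\E[e^{wW}]$ is
$-n^{-1}(\sum_lm_lw_l^{-n}+o(\varrho^{-n}))$. By multilinearity, its modulus is at most
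$K_n(F)(\sum_j|z_j|)^n/n!$. The Vandermonde matrix of the numbers $\varrho/w_l$ is invertible.
Hence there is $c_0>0$ such that, among any $d$ consecutive values of $n$, one satisfies
$|\sum_lm_lw_l^{-n}|\ge c_0\varrho^{-n}$. Filling the gaps with (\ref{regular}), we obtain
$\liminf_n(K_n(F)/n!)^{1/n}\ge1/\sum_j|z_j|$. This proves (\ref{rate}).

Suppose next that $F$ has two support points, which we take to be $\pm1$, and variance
$1/\cosh^2t$ with $t\ge0$. Then $r_F^*=\sqrt{t^2+\pi^2/4}$. For $W$ as above and
$R=\sum_j|z_j|$, we have $\Var[W]\le R^2/\cosh^2t$. Theorem \ref{th-var}, with
$x=\sum_j|\re z_j|$ and $y=\sum_j|\im z_j|$, gives $R\ge r_F^*$. Hence $r_F=r_F^*$.

Finally, suppose that the support is an interval, and let $Y$ have cdf $F$. Let $\zeta$ be a
zero of $f(z)=\E[e^{zY}]$ with $|\zeta|=r_F^*$, and write $f(z)\sim a(z-\zeta)^m$ near
$\zeta$. Consider $\psi(x)=\zeta^{2-m}e^{\zeta x}/a$. We have $\E[\psi(Y)]=0$. Since $\zeta$ is
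not real, the real and imaginary parts of $\psi$ have finitely many zeros on the support.
So there is an interior point $x_0$ with $\re\psi(x_0)<0$ and $\im\psi(x_0)\ne0$. Some $m$th
root of $\psi(x_0)$ then has a negative real part.

Let $J$ be a short interval around $x_0$, and let $m_J=\E[Y|Y\in J]$. Obtain $V$ from $Y$ as
follows: when $Y\in J$, replace it by $m_J$ with probability $\theta$. Then
$\E[e^{zV}]=f(z)-\theta H(z)$, where $H(z)=\E[(e^{zY}-e^{zm_J})\mathbf{1}\{Y\in J\}]$.
By Taylor's formula, as $J$ shrinks,
\[
\frac{H(\zeta)}{a\zeta^m}=\frac12\,\E\big[(Y-m_J)^2\mathbf{1}\{Y\in J\}\big]\,
\big(\psi(x_0)+o(1)\big),
\]
and the expectation is positive. Fix $J$ so that the left-hand side has an $m$th root $\xi$
with $\re\xi<0$. As $\theta\to0$, Rouch\'e's theorem gives a zero of $\E[e^{zV}]$ at
$\zeta(1+\theta^{1/m}(\xi+o(1)))$. For small $\theta$, its modulus is below $r_F^*$.

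When the replacement occurs, let $X_1,\dots,X_k$ be independent draws from the law of $Y$
given $Y\in J$. Otherwise, let them all equal $Y$. Each has cdf $F$, and their average
converges in law to $V$ as $k\to\infty$. The moment generating functions converge locally
uniformly. By Hurwitz's theorem, for large $k$ there is $z$ with $|z|<r_F^*$ and
$\E[\exp\sum_j(z/k)X_j]=0$. Hence $r_F<r_F^*$, and Theorem \ref{th-marginals} is established.
\end{proof}

\end{document}
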